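# The Competitive Ratio of Meta-Learning in Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online cache of size $C$ can be forced to pay $\Theta(\log C)$ times the offline optimum. We determine how much of this factor remains when adversarial requests arrive in $M$ tasks of a known common length, and the offline schedule behaves similarly across tasks. Similarity means that its evictions can be matched to one unknown calendar of (file, time) pairs. The calendar is at most $K$ times as long as an average task's list of evictions, and evictions are displaced by at most $L$ calendar positions in geometric mean. For unit-size files, with a fetch costing at least as much as a miss, the optimal competitive ratio against such schedules is**

$$\Theta\Big(\min\Big\{\log 2C,\;\; 1+\log (KL)+\frac{K}{M}\log 2C\Big\}\Big).$$

**The ratio depends on neither the task length nor the library size. A deterministic polynomial-time policy for coded caching attains it without knowing $K$, $L$ or $M$. In particular, $\Theta(\log C)$ tasks are necessary and sufficient for a constant ratio against the best periodic schedule. The upper bound extends to randomized caching of whole files and to elastic bipartite networks.**

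***Index Terms*—Caching, competitive analysis, meta-learning, online learning, paging.**

## I. Introduction

Demand at an edge cache shifts over the course of a day, and much of that shift recurs on the next day. A policy that has served a few days ought to serve later ones better.

Narasimha, Kalathil and Shakkottai [1] formalize this as meta-learning. They cut the request sequence into $M$ tasks of $T$ requests and learn an initialization for online gradient ascent. Their benchmark is the best fixed configuration for each task. If these configurations lie within distance $D^*$ of one another, the leading term of the task averaged regret is of order $D^*\sqrt T$.

A fixed configuration cannot follow demand that moves within a task. The natural benchmark for such demand is an offline *schedule*, which changes the cache at will and pays for each fetch. Against this benchmark, the price of being online is the classical factor $\Theta(\log C)$ [2].

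The question behind [1] then takes a sharp form. Must a cache pay this factor in every task, and if not, how many similar tasks does it take to remove it? We show that the factor is paid only once for each distinct eviction. Repetitions cost an amount determined by the similarity of the tasks.

### A. Main Results

We study a cache of unit-size files in which a fetch costs $\beta\ge1$ and a miss costs at most $1$. The task length is known. Requests are adversarial, and the policy receives no predictions.

Theorem 1 bounds the cost of one deterministic policy for coded caching against every schedule and every calendar. The policy pays $1+O(\epsilon)$ times the misses of the schedule. Up to factors depending on $\epsilon$, it also pays:

- $\beta C$ once, to fill the cache;
- $\beta\log 2C$ for each calendar entry, and for each eviction that is not in the calendar;
- $\beta(1+\log(KL))$ for each use of an entry, where $K$ measures the variety of the tasks and $L$ their drift in time.

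Theorem 2 gives a matching lower bound, and hence the ratio displayed in the abstract, for all $C$, $M$, $1\le K\le M$ and $L\ge1$.

The main difficulty is to avoid any dependence on $T$. The time of an eviction is a threshold, and an adversary can keep a threshold uncertain for $\log T$ tasks. Our policy therefore never commits to eviction times. It consults its memory only when it needs space, and it measures time by the amount of remembered activity.

### B. Related Work

Regret minimization for caching goes back to [3], and task averaged regret is studied in [4]. Paging with separate miss and fetch costs is treated in [5]. The multiplicative update with an additive term of order $1/C$, on which our inner loop is built, is from [6]. Applied to our problem, these paging bounds lose a factor $\log C$ in every task.

The closest general method is to treat each periodic schedule as an expert and apply the combiner of Blum and Burch [7]. This takes exponential time and adds a cost of order $\beta C\log(NT)$ per eviction in the period, where $N$ is the library size. It thus guarantees a constant ratio after order $C\log(NT)$ tasks. Learning from a finite class of request sequences [8] carries the same factor $C$. We need $O(\log C)$ tasks and polynomial time.

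Learning-augmented paging [9], [10] assumes that predictions are supplied. Fiat and Mendel [11] learn a different structure, an access graph. Other improvements on the worst case rely on stochastic requests [12], [13], [14] or on seeing a random sample of the input [15]. Among them, [13] bounds the paging ratio by an entropy for i.i.d. requests. We know of no earlier tight bound for adversarial tasks.

We borrow three further ideas. The decaying memory resembles the mixing of past posteriors in [16]. Inverse-square weights on ranks appear in the analysis of splay trees [17]. Lemma 5 uses the standard covering proof of the Hardy–Littlewood maximal inequality.

## II. Problem Formulation

**File requests:** There are $N>C$ files and $MT$ slots. Task $m$ consists of the $m$th block of $T$ slots. Slot $t$ brings a request for a file $p_t$ with weight $c_t\in[0,1]$. Weight zero represents an idle slot, so tasks may contain different numbers of requests.

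The *phase* of slot $t$ is $t \bmod T$, a point of the circle $\mathbb Z_T$. We write $t$ for the phase when no confusion can arise. An *arc* is a set of consecutive phases, possibly the whole circle.

**Caching:** As in [1], coding allows fractions of files to be stored. Before seeing request $t$, the policy chooses $x_t\in[0,1]^N$ with $\sum_p x_t(p)\le C$. It starts from $x_0=0$ and pays

$$\mathrm{cost}(x)=\sum_t c_t\big(1-x_t(p_t)\big)+\beta\sum_t\sum_p\big(x_t(p)-x_{t-1}(p)\big)^+,$$

where $\beta\ge1$. This is the smoothed problem of [1], with changes charged by the amount fetched. We do not allow free reinitialization between tasks.

**Benchmark:** A *schedule* $u$ is a sequence $u_0,\dots,u_{MT}$ of sets of $C$ files, chosen in hindsight. An *eviction* is a pair $(p,s)$ with $p\in u_{s-1}\setminus u_s$. If there are $F$ evictions, then

$$\mathrm{miss}(u)=\sum_{t:\,p_t\notin u_t}c_t,\qquad \mathrm{cost}(u)=\mathrm{miss}(u)+\beta F .$$

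**Task similarity:** We compare tasks through the evictions that serve them.

*Definition 1:* A *calendar* is a set $E$ of (file, phase) pairs, called entries. For an arc $J$, let $E(J)$ be the number of entries with phase in $J$. Put

$$n(\sigma,\tau)=1+\min\{E(J): J\text{ is an arc containing }\sigma\text{ and }\tau\}.$$

A *matching* assigns some of the evictions $(p,s)$ to entries $(p,\sigma)$ with the same file. Each entry receives at most one eviction from each task. The *drift* of a matched eviction is $\ell=1$ if $s$ has phase $\sigma$, and $\ell=n(s,\sigma)$ otherwise.

We write $U$ and $U'$ for the numbers of matched and unmatched evictions. The *variety* is $\kappa=M|E|/U\ge1$, with $\kappa=1$ if $U=0$.

*Definition 2:* A schedule is *$(K,L)$-similar* if all its evictions can be matched to some calendar with variety at most $K$, and with the geometric mean of the drifts at most $L$.

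A periodic schedule is $(1,1)$-similar. Every schedule is $(M,1)$-similar, since its own evictions form a calendar. For an intermediate case, take $K$ daily plans that have equally many evictions and that start and end in a common configuration. A schedule that follows any one of them in each task is $(K,1)$-similar.

*Definition 3:* The ratio $\rho(C,M,K,L)$ is the infimum of the numbers $\rho$ with the following property. There is a constant $B$ such that, for all $T$ and $N$, some possibly randomized policy satisfies

$$\mathbb E\,\mathrm{cost}(x)\le\rho\,\mathrm{cost}(u)+B$$

for every request sequence and every $(K,L)$-similar schedule $u$.

## III. Meta Learning a Calendar

The policy gives each file an *eviction mass* $y_p$ and stores the fraction $(1-y_p)^+$ of it. The mass is divided into labelled parts,

$$y_p=y_{p,\perp}+\sum_{\tau\in\mathbb Z_T}y_{p,\tau},$$

where a label $\tau$ is a guess of the phase at which $p$ should be evicted.

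A table $\nu^m(p,\tau)$ records all mass added to $y_{p,\tau}$ during task $m$. At any moment of task $m$, the *memory* is

$$\pi=\sum_{g=0}^{m-1}\frac{\nu^{m-g}}{(g+1)(g+2)}. \tag{1}$$

For an arc $J$, let $\pi(J)=\sum_p\sum_{\tau\in J}\pi(p,\tau)$. Let $W(t,\tau)$ be the minimum of $\pi(J)$ over arcs containing $t$ and $\tau$.

**Algorithm 1** Calendar Caching, with parameter $0<\epsilon\le1/20$

1. Set $y_{p,\perp}=1+\epsilon$ for all $p$. Set all other parts and all tables to zero.
2. **For** each slot $t$, in task $m$, perform steps 3–5.
3. Store $x_t(p)=(1-y_p)^+$ and observe $(p_t,c_t)$.
4. Multiply every part of $y_{p_t}$ by $e^{-\epsilon c_t/\beta}$.
5. **While** $\sum_p(1-y_p)^+>C$, perform a *round*:
   - (a) Let $S=\{p:y_p<1\}$ and $\mu=|S|-C$. Compute $\pi$ and $W$.
   - (b) For $p\in S$, multiply every part of $y_p$ by $1+\epsilon$.
   - (c) For $p\in S$ and each $\tau$, add $\epsilon^2\pi(p,\tau)\big(\frac{\mu}{\mu+W(t,\tau)}\big)^2$ to $y_{p,\tau}$, and add it again to $y_{p,t}$.
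   - (d) For $p\in S$, add $\epsilon^2/(C+1)$ to $y_{p,t}$.
   - (e) Add the increase of each $y_{p,\tau}$ in (b)–(d) to $\nu^m(p,\tau)$.

We call $\mu$ the *size* of the round, the files in $S$ *active*, and the additions in (c) and (d) *seeds*. By (b) and (d), a slot has $O(\epsilon^{-1}\log(C/\epsilon))$ rounds. The policy therefore uses a number of arithmetic operations polynomial in $N$, $M$, $T$ and $1/\epsilon$.

**Theorem 1:** There is an absolute constant $c_0$ such that, for every request sequence, schedule $u$, calendar and matching, Algorithm 1 satisfies

$$\mathrm{cost}(x)\le(1+13\epsilon)\,\mathrm{miss}(u)+\frac{c_0\beta}{\epsilon}\,\Gamma,$$

where

$$\Gamma=C+(|E|+U')\ln\frac C\epsilon+\sum_{\text{matched evictions}}\ln\frac{\kappa\ell}{\epsilon}.$$

We prepare the proof with five lemmas. Number the rounds in order, and let round $i$ have slot $t_i$ and size $\mu_i$. Put $A=\sum_i\mu_i$ and $\gamma=\ln(1+\epsilon)$.

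**Lemma 1:** Every round has $\mu\ge1$ and adds mass at most $\epsilon(1+5\epsilon)\mu$.

*Proof:* The loop condition says that $\sum_{p\in S}y_p<\mu$. So the integer $\mu$ is positive, and (b) adds at most $\epsilon\mu$. Step (d) adds $\epsilon^2(C+\mu)/(C+1)\le\epsilon^2\mu$.

For (c), walk around the circle from $t$ in each direction. The value $W(t,\tau)$ is the memory accumulated up to and including $\tau$ in one of these two walks. Hence

$$\sum_{p,\tau}\pi(p,\tau)\Big(\frac{\mu}{\mu+W(t,\tau)}\Big)^2\le2\int_0^\infty\Big(\frac{\mu}{\mu+w}\Big)^2dw=2\mu,$$

and (c) adds at most $4\epsilon^2\mu$. ∎

A *hole* $I$ is a file $p$ together with a maximal interval of slots in which $p\notin u_t$. It is *initial* if it starts in slot 1 and $p\notin u_0$. Every other hole starts with an eviction, and we call it matched or unmatched accordingly.

The rounds of $I$ are those performed in its slots. Let $d_I$ be $\epsilon/\beta$ times the total weight of the requests for $p$ in these slots. During $I$, step 4 multiplies $y_p$ by a total factor of $e^{-d_I}$. Also,

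$$\sum_I d_I=\frac\epsilon\beta\,\mathrm{miss}(u). \tag{2}$$

We give each matched hole a warm-up period. Suppose $I$ starts in slot $s$. Repeat the calendar in every task, and let $n_I(t)$ be one plus the number of repeated entries in slots $s,\dots,t$.

The *warm-up* consists of the rounds of $I$ up to and including the first round $i^*$ at which their total size is at least $n_I(t_{i^*})/\kappa$. The hole *covers* its rounds before $i^*$. If there is no such $i^*$, it covers all its rounds.

For any hole $I$, let $\lambda_I$ be the number of its rounds in which its file is active and which no hole covers.

**Lemma 2:** $A\le3U+\sum_I\lambda_I$.

*Proof:* In round $i$, at least $|S|-C=\mu_i$ active files are absent from $u_{t_i}$. So the uncovered rounds have total size at most $\sum_I\lambda_I$.

A matched hole covers a range of consecutive rounds. If this range is nonempty and ends with round $i$, its total size is less than $n_I(t_i)/\kappa$. Choose a minimal family of ranges with the same union. Taken alternately, they form two subfamilies, each consisting of disjoint ranges.

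Disjoint ranges have disjoint slot intervals $[s,t_i]$. Indeed, suppose the hole of a second nonempty range starts in a slot $s'\in[s,t_i]$. Then the first round performed in slot $s'$ or later belongs to both ranges.

There are $M|E|$ repeated entries. The covered rounds therefore have total size at most $(U+2M|E|)/\kappa\le3U$. ∎

**Lemma 3:** Let $\Lambda=1+\ln((C+1)/\epsilon^2)$.

- (i) An initial hole has $\gamma\lambda_I\le d_I$.
- (ii) Every hole has $\gamma\lambda_I\le d_I+\Lambda$.
- (iii) A matched hole has $\gamma\lambda_I\le d_I+1$ if $\lambda_I\le1$, or if $y_p\ge1/2$ just before some round of its warm-up.

*Proof:* We may assume $\lambda_I\ge1$ in (i), and $\lambda_I\ge2$ in (ii) and (iii). Just before the last round counted by $\lambda_I$ we have $y_p<1$. At that moment $y_p$ is at least

$$e^{\gamma\lambda_I-d_I},\qquad \frac{\epsilon^2}{C+1}e^{\gamma(\lambda_I-2)-d_I},\qquad \frac12e^{\gamma(\lambda_I-1)-d_I}$$

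in the three cases respectively. The first bound uses the initial mass $1+\epsilon$, and the second uses step (d). The third holds because no counted round precedes $i^*$. Take logarithms. ∎

The matched holes not handled by (iii) have $\lambda_I\ge2$, so their warm-up ends. They also have $y_p<1/2$ before each warm-up round. Put

$$Q=\frac{2(C+1)\Lambda}{\epsilon\gamma}.$$

Call such a hole *slow* if the total size of its warm-up exceeds $Q$, and *good* otherwise.

Before any round, $\sum_p(1-y_p)^+\le C+1$, so at most $2(C+1)$ files have $y_p<1/2$. Each round therefore lies in the warm-ups of at most $2(C+1)$ slow holes. It follows that there are at most $2(C+1)A/Q$ slow holes, and Lemma 3(ii) gives

$$\sum_{I\text{ slow}}(\gamma\lambda_I-d_I)\le\epsilon\gamma A. \tag{3}$$

The next lemma shows that rounds spent on a good hole improve the memory of its entry. Let $\bar\pi^m$ be the memory at the end of task $m$, which dominates the memory throughout that task. For an entry $e=(p,\sigma)$, define its *congestion* by

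$$G_m(e)=\max_{\text{arcs }J\ni\sigma}\frac{\bar\pi^m(J)}{1+E(J)}.$$

**Lemma 4:** Let $I_1,\dots,I_k$ be the good holes matched to $e$, in time order, with drifts $\ell_1,\dots,\ell_k$. There are tasks $m_1\le\dots\le m_k$, with $I_r$ meeting task $m_r$, such that

$$\sum_{r}(\gamma\lambda_{I_r}-d_{I_r})\le\ln\big((C+1)Q^2\big)+\sum_{r}\Big[\ln\frac{40(\kappa\ell_r)^2}{\epsilon^4}+2\ln\big(1+G_{m_r}(e)\big)+2\ln(2+m_r-m_{r-1})\Big],$$

where $m_0=m_1$.

*Proof:* Define the *score* of a table $z$ by

$$\psi(z)=\sum_\tau \frac{z(p,\tau)}{n(\sigma,\tau)^2}.$$

Fix $I=I_r$ and write $\ell=\ell_r$. Let $I$ start in slot $s$, and let its warm-up end with round $i^*$ and have total size $b$. Put $n'=\ell\,n_I(t_{i^*})$. Then

$$\frac{n'}{\kappa\ell}\le b\le Q. \tag{4}$$

By the definition of drift, some arc $J_0$ contains $\sigma$ and the phases of all slots $s,\dots,t_{i^*}$, and satisfies

$$1+E(J_0)\le \ell+n_I(t_{i^*})-1\le n'.$$

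We first select one warm-up round. Let $\theta=(1+\epsilon)^{-1/2}$, so that $1-\theta\ge\epsilon/4$. Since $\sum_{a\ge0}(1-\theta)\theta^a=1$, some warm-up round $j=i^*-a$ has

$$\mu_j\ge\frac\epsilon4\,\theta^ab .$$

Let $m_r$ be the task of round $j$, let $\pi$ be the memory used in that round, and write $G=G_{m_r}(e)$.

Next we bound the score of the seeds of round $j$. Fix a phase $\tau$ and put $n=n(\sigma,\tau)$. The union of $J_0$ with an arc attaining $n(\sigma,\tau)$ is an arc containing $\sigma$, $t_j$ and $\tau$. Hence $W:=W(t_j,\tau)\le G(n+n')$, and (4) gives

$$\frac{\mu_j}{\mu_j+W}\ \ge\ \frac\epsilon4\,\theta^a\frac{b}{b+W}\ \ge\ \frac\epsilon4\,\theta^a\frac{n'}{\kappa\ell(1+G)(n+n')}.$$

Step (c) places the corresponding seed at both labels $\tau$ and $t_j$. Their weights in the score add up to at least

$$\frac1{n^2}+\frac1{n'^2}\ge\frac{(n+n')^2}{2n^2n'^2}.$$

Summing over $\tau$, the seeds of round $j$ have score at least

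$$\frac{\theta^{2a}\epsilon^4\,\psi(\pi)}{32(\kappa\ell)^2(1+G)^2}.$$

By step (d) and (4), their score is also at least $\epsilon^2/\big((C+1)(\kappa\ell Q)^2\big)$.

Follow these seeds through the later multiplications, until just before the last round counted by $\lambda_I$. Call the resulting table $z_r$, and let $\chi_r=\psi(z_r)$. The file is active throughout the warm-up, so the seeds have been multiplied by $1+\epsilon$ at least $a+\lambda_I-2$ times. Since $32(1+\epsilon)^2\le40$,

$$\chi_r\ \ge\ e^{\gamma\lambda_I-d_I}\,\frac{\epsilon^4}{40(\kappa\ell)^2}\,\max\Big\{\frac{\psi(\pi)}{(1+G)^2},\ \frac1{(C+1)Q^2}\Big\}. \tag{5}$$

On the other hand, $\chi_r\le y_p<1$ at that moment.

Finally, suppose $r\ge2$. The holes $I_{r-1}$ and $I_r$ concern the same file, so the first ends before the second starts. All the mass in $z_{r-1}$ was recorded by step (e) in task $m_{r-1}$ or later. By (1),

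$$\psi(\pi)\ge\frac{\chi_{r-1}}{(2+m_r-m_{r-1})^2}.$$

Use the second term of the maximum in (5) for $r=1$, and the first for $r\ge2$. Multiplying these inequalities and using $\chi_k<1$ proves the lemma. ∎

**Lemma 5:** Summed over the good holes of all entries,

$$\sum 2\ln\big(1+G_{m_r}(e)\big)\le2U\ln(1+16/\gamma)+\epsilon\gamma A.$$

*Proof:* Fix a task $m$ and a level $v>0$. Each entry with $G_m(e)>v$ has its phase in an arc $J$ with $E(J)<\bar\pi^m(J)/v$. A minimal subfamily of these arcs with the same union contains each phase at most twice. So there are at most $2\bar\pi^m(\mathbb Z_T)/v$ such entries.

The weights in (1) sum to at most one. Lemma 1 therefore gives $\sum_m\bar\pi^m(\mathbb Z_T)\le2\epsilon A$.

At most two holes matched to a given entry meet a given task: one that starts in it and one that started earlier. Hence at most $8\epsilon A/v$ good holes have $G_{m_r}(e)>v$. With $v_0=16/\gamma$,

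$$\sum\ln\big(1+G_{m_r}(e)\big)\le U\ln(1+v_0)+\int_{v_0}^\infty\frac{8\epsilon A}{v^2}\,dv=U\ln(1+v_0)+\frac{\epsilon\gamma A}{2}.\qquad∎$$

*Proof of Theorem 1:* A file that $u$ never holds has a single hole, which is initial. Let $\Delta$ be the sum of $d_I-\gamma\lambda_I$ over these holes. Each term is nonnegative by Lemma 3(i).

We first bound $A$. Over all entries, the gaps $m_r-m_{r-1}$ in Lemma 4 number at most $U$ and sum to at most $M|E|=\kappa U$. By concavity, their terms contribute at most $2U\ln(2+\kappa)$. Both $\Lambda$ and $\ln Q$ are $O(\ln(C/\epsilon))$.

Apply Lemma 3 to the initial holes, the unmatched holes and those in case (iii). Apply (3) to the slow holes, and Lemmas 4 and 5 to the good holes. Together with Lemma 2 and (2), this gives

$$\gamma A+\Delta\le\frac\epsilon\beta\,\mathrm{miss}(u)+2\epsilon\gamma A+O(\Gamma),$$

and so

$$\gamma A+\Delta\le\frac1{1-2\epsilon}\Big(\frac\epsilon\beta\,\mathrm{miss}(u)+O(\Gamma)\Big). \tag{6}$$

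We now bound the cost. Let $R_t$ be the mass removed by step 4 in slot $t$. With $y_{p_t}$ taken before that step, the inequality $1-e^{-z}\ge z/(1+z)$ gives

$$R_t\ge \frac{\epsilon\, c_t\,y_{p_t}}{\beta(1+\epsilon)}.$$

The miss in slot $t$ costs at most $c_ty_{p_t}$, and the subsequent fetch costs at most $\beta R_t$. Thus

$$\mathrm{cost}(x)\le(1+2\epsilon)\frac\beta\epsilon\sum_tR_t. \tag{7}$$

The mass removed equals the mass added plus the net decrease of all the $y_p$. A file that $u$ never holds ends with $y_p\ge(1+\epsilon)e^{\gamma\lambda_I-d_I}$, so its net decrease is at most $(1+\epsilon)(d_I-\gamma\lambda_I)$. There are at most $C+F$ other files, and each decreases by at most $1+\epsilon$. By Lemma 1 and $\epsilon\le(1+\epsilon)\gamma$,

$$\sum_tR_t\le(1+\epsilon)(1+5\epsilon)\,(\gamma A+\Delta+C+F). \tag{8}$$

Combine (6), (7) and (8), and note that $C+F\le\Gamma$. For $\epsilon\le1/20$, the coefficient of $\mathrm{miss}(u)$ is

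$$\frac{(1+\epsilon)(1+2\epsilon)(1+5\epsilon)}{1-2\epsilon}\le1+13\epsilon.\qquad∎$$

*Remark:* Theorem 1 also covers the benchmark of [1] for a single cache. Let $u$ hold a best fixed set of files in each task, and suppose these sets are within Euclidean distance $D^*$ of one another. Then $F\le M(D^*)^2/2$. With the empty calendar, the task averaged regret, including the policy's fetches, is

$$O\Big(\epsilon T+\frac\beta\epsilon\Big((D^*)^2\ln\frac C\epsilon+\frac CM\Big)\Big).$$

For fixed $\beta$, tuning $\epsilon$ recovers the leading term $D^*\sqrt T$ up to a logarithmic factor.

## IV. The Optimal Competitive Ratio

We now show that variety, drift and the first occurrence of an eviction each force the cost that Theorem 1 assigns to them.

**Theorem 2:** For all $C,M\ge1$, $\beta\ge1$, $1\le K\le M$ and $L\ge1$,

$$\rho(C,M,K,L)=\Theta\Big(\min\Big\{\log2C,\ \ 1+\log(KL)+\frac KM\log2C\Big\}\Big),$$

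with absolute implied constants. Algorithm 1 with $\epsilon=1/20$ attains this order, with additive constant $B=O(\beta C)$.

*Proof:* For the upper bound, apply Theorem 1 twice. The empty calendar gives $\Gamma=O(C+F\log2C)$. The calendar of Definition 2 has $U=F$, $U'=0$ and $|E|\le KF/M$, which gives the other term of the minimum.

For the lower bound, use $C+1$ files and requests of weight one. Every configuration then has $\sum_p(1-x(p))\ge1$.

Suppose a file $p$ is requested $\lceil\beta\rceil$ times in a window whose first configuration is $x$. If the largest fraction of $p$ stored in the window is $x'$, its misses cost at least $\beta(1-x')$ and its fetches cost at least $\beta(x'-x(p))$. So $p$ costs at least

$$\beta\,(1-x(p)) \tag{9}$$

in that window.

Each task will consist of an even number $P$ of *epochs* of equal length. An epoch has a *target* file that it never requests, and consecutive epochs have different targets. The schedule $u$ holds all files except the current target. We choose $u_0$ to contain the first target. Thus $u$ has no misses and one eviction per epoch, and $\mathrm{cost}(u)=\beta MP$. We let $P\to\infty$, so that $B$ plays no role.

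First let two fixed targets alternate, and let each epoch request every other file $\lceil\beta\rceil$ times. The schedule is $(1,1)$-similar. By (9), two consecutive epochs cost any policy at least $\beta$. Hence $\rho\ge1/2$, which settles $C\le6$.

Now suppose $H=\lfloor\log_2(C+1)\rfloor-2\ge1$, and fix two disjoint pools of $2^{H+1}$ files. For $1\le h\le H$, an *$h$-epoch* has a list of $2^h$ candidates, named by $h$-bit strings, one of which is its target. It consists of $h$ stages. Stage $j$ requests, $\lceil\beta\rceil$ times each, all files except the candidates that agree with the target in the first $j$ bits.

Call the epoch *fresh* if its target is uniform on the list, given all earlier requests. In each stage of a fresh epoch, every file is requested with conditional probability at least $1/2$. By (9), a fresh epoch costs any policy at least $\beta h/2$ in expectation.

We use three constructions. A construction is omitted if its value of $h$ is less than one.

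*Variety.* Let $h=\min\{H,\lfloor\log_2K\rfloor\}$. Alternate between two fixed lists, one from each pool, and make every epoch fresh. All evictions lie in a calendar of $2^hP$ entries, so $u$ is $(K,1)$-similar. Hence $\rho\ge h/2$.

*First occurrences.* Let $h=H$, again with alternating lists. Make all epochs of the first $\lfloor K\rfloor$ tasks fresh, and let every later task repeat the first. There are at most $KP$ distinct (file, phase) pairs among the evictions, so $u$ is $(K,1)$-similar. Hence $\rho\ge\lfloor K\rfloor H/(2M)$.

*Drift.* Let $h=\min\{H,\lfloor\log_2L\rfloor-2\}$. Divide each task into an even number of blocks of $2^{h+1}$ epochs. The blocks alternate between two fixed sets of $2^{h+1}$ files, one from each pool. A block uses each file of its set once as a target.

The first $2^h$ epochs of a block are fresh, each with a list of $2^h$ files not yet used in that block. The remaining epochs take the unused files in a fixed order, with any lists containing them.

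Take the evictions of task 1 as the calendar. Match each eviction to the entry for the same file in the same block. The variety is $1$, and every drift is at most $1+2^{h+1}\le L$. Half of the epochs are fresh, so $\rho\ge h/4$.

In each construction, some realization of the requests costs the policy at least the average. The largest of the four lower bounds is at least a constant times the expression in the theorem. ∎

**Corollary 1:** Against periodic schedules, the optimal ratio is $\Theta(1+M^{-1}\log2C)$.

*Proof:* The upper bound is the case $K=L=1$. For the lower bound, use the first construction above and the first-occurrence construction with $K=1$. Both give periodic schedules when $u_0=u_T$. ∎

*Remark:* All configurations in these constructions are within Euclidean distance $\sqrt2$ of one another, yet $K=M$ forces a ratio of $\Omega(\log C)$. The diameter used in [1] therefore cannot control the competitive ratio. This is why we measure similarity through evictions.

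## V. Elastic Networks and Uncoded Caches

Consider the elastic bipartite network of [1], with edge weights $w^{i,j}\in[0,1]$ and weight zero on absent edges. A request by user $i$ for file $p$ earns $\sum_jw^{i,j}x^j(p)$. We count the lost utility $\sum_jw^{i,j}(1-x^j(p))$ as the miss cost, and each cache pays $\beta$ per unit fetched.

**Corollary 2:** Let every cache $j$ run Algorithm 1 with weights $c_t=w^{i_t,j}$, where $i_t$ is the requesting user. For every network schedule $u$, and every choice of a calendar and a matching for each cache, the total cost is at most

$$(1+13\epsilon)\,\mathrm{miss}(u)+\frac{c_0\beta}{\epsilon}\sum_j\Gamma_j ,$$

where $\Gamma_j$ is the quantity in Theorem 1 for cache $j$. The caches need a clock but no communication.

*Proof:* Both the policy's cost and the schedule's misses are sums over caches. Apply Theorem 1 to each cache. A request of weight zero changes nothing, so a cache only needs to see its own users. ∎

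*Remark:* Coding is not essential. A fractional cache can be maintained online as a distribution over caches of whole files, with the same marginals and with expected movement larger by at most a constant factor [5], [6]. Unused capacity can be filled with dummy files. Theorem 2 therefore also gives the optimal ratio of randomized uncoded policies against an oblivious adversary.

This includes classical paging, where $\beta=c_t=1$ and every requested file must be loaded. A missed file can be loaded and swapped back at constant cost, and the schedules in our lower bounds have no misses.

## VI. Conclusion

For a single cache and tasks that share a clock, we have determined the optimal competitive ratio of meta-learning under calendar similarity, up to constant factors. The $\log C$ price of being online is paid once per distinct eviction. After that, the ratio is logarithmic in the variety and drift of the tasks, however long the tasks are and however large the library is.

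We have not optimized the constants or tested the policy on traces. Our proofs do not cover inelastic networks, in which neighbouring caches must coordinate, or files with different fetch costs. It also remains open whether the same ratio can be reached when tasks perform the same evictions in the same order but at unrelated speeds.
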